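# Exploiting all easy data at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners that improve on their worst-case regret usually rely on a definition of "easy" data chosen in advance. We show that this choice can be avoided. We give a parameter-free algorithm for $N$ experts whose regret on every individual loss sequence is within a factor $O(\log^2 N)$ of the regret that any learner must suffer on i.i.d. resamples of that sequence's prefixes. The competing learner may know the sequence, and the factor does not depend on the horizon. One algorithm is therefore nearly minimax optimal for every class of losses simultaneously, and statistical fast-rate conditions yield fast rates even when they hold only empirically. We show that $\log^2 N$ is the right order in our bound, and extend the result to shifting experts, nonconvex optimization and online classification. Finally, we show that in every known game, including games with rates below $\sqrt T$, constant regret to an arbitrary benchmark costs at most a logarithmic factor over the minimax rate.

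## 1 Introduction

In online optimization a learner repeatedly makes a decision, observes a loss function, and is compared with the best fixed decision in hindsight. With $N$ decisions and $T$ rounds, the worst-case regret is of order $\sqrt{T\log N}$. Much smaller regret is possible when one decision is clearly best, when the losses are small, or when the losses or the decision set are curved.

Sani, Neu and Lazaric [1] asked for a general method to replace the separate algorithms designed for these cases. Their $(\mathcal A,\mathcal B)$-PROD has constant regret to a benchmark $\mathcal B$ and regret $O(\sqrt{T\log T})$ to a safe algorithm $\mathcal A$. This leaves the user to decide what "easy" means and to supply a benchmark for it. Only one such choice is protected, because the overhead erases any fast rate of $\mathcal A$.

Other methods also cover particular families of easy sequences. FLIPFLOP [2] and SMART [3] compete with follow-the-leader (FTL), and Koolen et al. [4] compete with the best learning rate for HEDGE. Second-order bounds [5, 6, 7] involve a variance that depends on the learner's own predictions, and give fast rates when the process generating the losses satisfies a Bernstein condition [8]. METAGRAD [9] adapts to several kinds of curvature. ZIGZAG [10] attains the empirical Rademacher complexity, but without the localization needed for fast rates. A list of $M$ learners with monotone regret bounds can be merged at a factor $O(\log M)$ [11], which still requires a list.

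We ask whether a single algorithm can exploit every kind of easiness. Some restriction is necessary, since each sequence has a learner that has memorized it. We require only that easiness survive resampling. A sequence is easy if *some* learner has small regret on data drawn i.i.d. from the losses seen so far. This definition mentions no gap, curvature or algorithm.

Our main result is that every sequence that is easy in this sense can be learned with small regret in its actual, possibly adversarial, order. To our knowledge, no earlier algorithm is known to have this property, even with factors polylogarithmic in both $N$ and $T$.

## 2 Online optimization without a benchmark

There are $N\ge2$ experts. In round $t$ the learner picks $p_t$ in the simplex $\Delta_N$, observes an arbitrary $\ell_t\in[0,1]^N$, and suffers $\langle p_t,\ell_t\rangle$. Write

$$L_t(i)=\sum_{u\le t}\ell_u(i),\qquad L_t^*=\min_iL_t(i),\qquad R_T=\sum_{t\le T}\langle p_t,\ell_t\rangle-L_T^*,\qquad \lambda=1+\log N .$$

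The *gap* of an expert and the *distance* between two experts are

$$g_t(i)=L_t(i)-L_t^*,\qquad d_t(i,j)=\Big(\sum_{u\le t}(\ell_u(i)-\ell_u(j))^2\Big)^{1/2}.$$

A *leader* is an expert with gap zero, and $i_t^*$ denotes any leader at time $t$.

For a distribution $P$ on loss vectors and independent $X_1,\dots,X_m\sim P$, let

$$\mathrm{Opt}_m(P)=m\min_i\mathbb E X_1(i)-\mathbb E\min_i\sum_{u\le m}X_u(i).$$

This is the smallest expected regret that any learner can have after $m$ rounds drawn from $P$, even if it knows $P$ (see [12]). Let $P_t$ be the empirical distribution of $\ell_1,\dots,\ell_t$. We call $\mathrm{Opt}_m(P_t)$ a *bootstrap regret* of the sequence.

---

**Initialization:** scale $s=2$ and weights $w_1(i)=2/N$. Round 1 starts a phase.

**For** $t=1,2,\dots$, with $r=5\lambda s$:

1. The *contenders* are $S_t=\{i:g_{t-1}(i)\le r\}$. Set $U_t=S_t$ if round $t$ starts a phase, and $U_t=U_{t-1}\cap S_t$ otherwise. Let $b_t$ be uniform on $U_t$.
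2. Play $p_t=\sum_{i\in S_t}(w_t(i)-\frac1N)e_i+\sum_{i\notin S_t}(w_t(i)-\frac1N)b_t$.
3. Set $\delta_t(i)=\langle b_t,\ell_t\rangle-\ell_t(i)$ for $i\in S_t$, and $\delta_t(i)=0$ otherwise.
4. Set $w_{t+1}(i)=\max\{1/N,\ c\,w_t(i)(1+\delta_t(i)/s)\}$, with $c$ chosen so that the weights sum to 2.
5. Let $Q(i)$ be the sum of $\delta_u(i)^2$ over the current phase. If $\max_iQ(i)>\lambda s^2/2$, double $s$ and end the phase. Also end the phase if $U_t$ contains no leader at time $t$.

**Figure 1:** COMEBACK-PROD.

---

The set $U_t$ always contains a leader at time $t-1$, so $b_t$ is well defined. A round takes $O(N\log N)$ time by sorting.

The components have familiar origins. The update against a benchmark is that of $D$-PROD [13], which builds on PROD [14] and also underlies [1]. The projection is due to Herbster and Warmuth [15], and $b_t$ is a marking strategy [16]. Paying for a phase with gains made during it is an idea used in [13, 17].

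The analysis rests on two observations. First, if the contenders are close to each other, then all of them are close to the marking strategy, so tracking them during a phase is cheap. Second, unless the scale doubles, a phase ends only when an expert that was $r$ behind becomes a leader. Tracking this comeback gains $r$, which pays for the whole phase. The number of phases therefore does not enter the bound.

**Theorem 1.** *For every loss sequence and every $T$, COMEBACK-PROD satisfies $R_T\le15\sqrt{\lambda T}$ and*

$$R_T\le\max\Big\{10\lambda,\ \max_{t\le T}\max_i\big(60\lambda\, d_t(i,i_t^*)-g_t(i)\big)\Big\}.$$

Large regret thus requires an expert that is nearly tied with a leader while behaving very differently from it. This is an individual-sequence counterpart of localization in statistical learning [18]. Such an expert also forces regret on resampled data, which gives our main result.

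**Theorem 2.** *Let $k=(300\lambda)^2$. For every loss sequence and every $T$, COMEBACK-PROD satisfies*

$$R_T\le k\Big(2+\max_{t\le T}\mathrm{Opt}_{\lceil t/k\rceil}(P_t)\Big).\tag{1}$$

In (1), $\mathrm{Opt}$ can be replaced by the expected regret of any benchmark algorithm on the resampled data. We inherit that benchmark's guarantee without running it or knowing what it is.

For $\mathcal F\subseteq[0,1]^N$, let $V_T(\mathcal F)$ be the minimax regret of a learner who is told that all losses lie in $\mathcal F$.

**Corollary 1.** *Simultaneously for all $\mathcal F$, COMEBACK-PROD satisfies $R_T\le k(2+V_T(\mathcal F))$ on every sequence from $\mathcal F$.*

One may even take $\mathcal F=\{\ell_1,\dots,\ell_T\}$, chosen in hindsight. We have not optimized the constants, but the order of $k$ in (1) cannot be improved.

**Theorem 3.** *Let $N=2^h$ and $n\ge1$. For every learner there is a sequence of length $T=2hn$ with $R_T\ge h\sqrt n/4$ such that*

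$$\mathrm{Opt}_{\lceil t/k\rceil}(P_t)\le h+\sqrt{n/k}\quad\text{for all }t\le T\text{ and all }k\ge1,$$

*and $\mathrm{Opt}_m(P_T)\le h/2$ for all $m$.*

Letting $n\to\infty$ shows that no learner satisfies (1) with $k=o(\log^2N)$, even with an extra constant factor. The last statement shows that the maximum over prefixes is also necessary.

## 3 Applications

We now specialize and extend these results. Proofs not given here are in the appendices.

### 3.1 Prediction with expert advice

The Bernstein condition is the standard assumption behind fast rates for i.i.d. data. By Theorem 1, it suffices that the observed losses satisfy it.

**Corollary 2.** *Suppose that for some $c\ge1$ and $\gamma\in(0,1]$,*

$$d_t(i,i_t^*)^2\le c\,\big(t^{1-\gamma}g_t(i)^\gamma+1\big)\qquad\text{for all } i \text{ and } t\le T.$$

*Then COMEBACK-PROD has $R_T=O\big((c\lambda^2T^{1-\gamma})^{1/(2-\gamma)}\big)$.*

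*Proof.* Put $a=60\lambda\sqrt{cT^{1-\gamma}}$. The inner expression in Theorem 1 is at most $60\lambda\sqrt c+\sup_{g\ge0}(ag^{\gamma/2}-g)\le60\lambda\sqrt c+a^{2/(2-\gamma)}$. ∎

The leader may change any number of times, and no condition is imposed on individual rounds.

**Comparison with second-order bounds.** The bounds of [5, 6] scale with the square root of $\sum_t(\langle p_t,\ell_t\rangle-\ell_t(i_T^*))^2$. On i.i.d. data they have a better dependence on $\log N$ than Corollary 2, but they do not imply it.

For example, take squared loss on the grid $\{0,1/T,\dots,1\}$, with outcome 0 for $T/2$ rounds and outcome 1 afterwards. Corollary 2 applies with $\gamma=1$ and $c=8$, and gives $O(\log^2T)$. A no-regret learner has average loss $o(1)$ in the first half, where the final leader loses $1/4$ per round. Its second-order bound is therefore $\Omega(\sqrt T)$.

### 3.2 Tracking the best expert

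Warmuth and Koolen [19] asked for fast rates against shifting experts. The solutions in [1, 20] treat segments of stochastic losses with a gap between the best expert and the rest. Bootstrap regret removes both assumptions.

**Theorem 4.** *Given $T$ and $\beta\ge1$, there is an algorithm with the following guarantee. Let $I_1,\dots,I_K$ be any partition of the rounds into intervals. Suppose the empirical distribution $P_J$ of each prefix $J$ of each interval satisfies $\mathrm{Opt}_m(P_J)\le\beta-1$ for all $m\le|J|$. Then*

$$\sum_{t\le T}\langle p_t,\ell_t\rangle-\sum_{j\le K}\min_i\sum_{t\in I_j}\ell_t(i)=O\big(K\beta\log^2(NT)\big).$$

The algorithm knows neither $K$ nor the partition. It can serve as the benchmark in $(\mathcal A,\mathcal B)$-PROD when a worst-case tracking guarantee is also wanted.

### 3.3 Infinite decision sets

**Corollary 3.** *Let the decision set be a compact subset of the unit ball of $\mathbb R^d$, and let the losses be 1-Lipschitz with values in $[0,1]$. Given $T\ge2$, one randomized algorithm has expected regret*

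$$O(d^2\log^2T)\cdot(1+V_T(\mathcal F))$$

*on every sequence from every class $\mathcal F$ of such losses.*

*Proof.* Run COMEBACK-PROD on a $1/T$-net of size at most $(3T)^d$. Passing to the net changes the comparator's loss by at most 1, and changes each $\mathrm{Opt}_m$ with $m\le T$ by at most 1. Apply Theorem 2 and inequality (4) of Appendix B. ∎

Convexity is not required. Strongly convex and exp-concave losses receive polylogarithmic regret, and so does every other class that admits it. The method takes time exponential in $d$, so it does not replace efficient algorithms such as METAGRAD on the classes they cover.

The result also extends to every online learnable binary class.

**Corollary 4.** *Let $\mathcal H$ have Littlestone dimension $d\ge1$. Given $T\ge2$, one algorithm for online classification satisfies (1) on every sequence of examples, with $k=O(d^2\log^2T)$. Here both the regret and $\mathrm{Opt}$ are taken relative to $\mathcal H$ under the zero-one loss.*

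### 3.4 Learning with a benchmark

A second aim of [1] was to replace an existing solution at negligible cost while gaining near-optimal worst-case regret. Their overhead of $\sqrt{T\log T}$ achieves this when the minimax rate is at least of order $\sqrt T$. The next theorem achieves it in every game. Write $\widehat L_T$ for an algorithm's cumulative loss.

**Theorem 5.** *Let $\mathcal F\subseteq[0,1]^N$ be known, let $1\le m\le T$, and put $\beta=1+V_m(\mathcal F)$. For any algorithms $\mathcal A$ and $\mathcal B$ there is a strategy $\mathcal C$ such that, on every sequence from $\mathcal F$,*

$$\widehat L_T(\mathcal C)\le\widehat L_T(\mathcal B)+1,\qquad \widehat L_T(\mathcal C)\le\widehat L_T(\mathcal A)+\frac{\beta T}{m}+652\beta\log(652\beta)+1 .$$

Taking $\mathcal A$ minimax optimal and $m=T$ gives worst-case regret $O((1+V_T)\log(2+V_T))$, with no further dependence on $N$. If $V_m=O(m^\alpha)$, the choice $m\approx T/\log T$ gives $O(T^\alpha\log^{1-\alpha}T)$. The rate of [1] is the case $\alpha=1/2$.

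**Knowledge of $\mathcal F$ is necessary here.** Take squared loss on the grid of Section 3.1, with $T$ even and fair binary outcomes. For each round $t$, add an expert that loses 1 in every other round. In round $t$ it suffers the loss of a hidden guess in $\{0,1\}$ that is correct with probability $3/4$. Let $\mathcal B$ follow this expert in round $t$.

Every learner that is not told $\mathcal F$ has expected loss at least $T/4$. The prediction $1/2$ loses exactly $T/4$, while the loss of $\mathcal B$ is $\mathrm{Binomial}(T,1/4)$. The learner therefore trails the better of the two by $\Omega(\sqrt T)$ in expectation. Yet each added expert is dominated by a grid point on the realized set $\mathcal F$, so $V_T(\mathcal F)=O(\log T)$, as for squared loss.

## 4 A separating loss sequence

One might hope to obtain Theorem 2 by tuning HEDGE, as in [2, 4]. The following sequence shows that even the best fixed learning rate in hindsight is insufficient.

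Fix $n\ge3$. Expert 0 always loses $1/2$. There are $n^2$ challengers, which also lose $1/2$ except as follows.

- In the first $n^2$ rounds, all challengers lose $1/2+1/n$.
- The challengers then take turns. In its turn, a challenger loses $1/2-1/n$ for $n^2$ rounds and then loses 0 for one round. It loses 1 in all later rounds.
- The sequence ends $2n+1$ rounds after the last turn.

Thus $N=n^2+1$ and $T\le2n^4$.

**Proposition 1.** *On this sequence COMEBACK-PROD has regret $O(\log^2T)$. HEDGE with any learning rate $\eta\in(0,\infty]$, including FTL with ties split evenly, has regret at least $n/100=\Omega(T^{1/4})$.*

## 5 Conclusions

Up to a factor $O(\log^2N)$, a loss sequence is no harder than i.i.d. resamples of its prefixes, and one algorithm attains this bound on all sequences. No separate benchmark is therefore needed for any kind of easiness that survives resampling. When an existing benchmark must be protected and the game is known, the protection costs at most a logarithmic factor at every minimax rate.

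Several questions remain. Resampling destroys easiness that comes from temporal order, such as slow variation, and our results do not capture it. Theorem 3 settles the order of $k$ in (1), but it places the best factor in front of $\max_{m\le t\le T}\mathrm{Opt}_m(P_t)$ only between $\log N$ and $\log^2N$. We also do not know whether Theorem 4 holds without knowledge of $\beta$, or whether Corollary 3 has a polynomial-time version for convex losses.

## A Proof of Theorem 1

The algorithm uses cumulative losses only to determine leaders and contenders. For later use, we allow it to determine them instead from *scores* $\Lambda_t(i)\in\mathbb R\cup\{\infty\}$, and to start from any scale $s\ge2$. We require that $\Lambda_t^*=\min_i\Lambda_t(i)$ be finite, that $\Lambda_0^*=0$, and that:

- **(S1)** If $\Lambda_{t-1}(i)<\infty$, then $\Lambda_t(i)\ge\Lambda_{t-1}(i)+\ell_t(i)$.
- **(S2)** If $\Lambda_{t-1}(i)=\infty$, then $i$ is neither a leader at time $t$ nor a contender in round $t+1$.

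Cumulative losses satisfy these conditions. Note that $\lambda s\ge3$ throughout.

**Lemma 1.** *Let $I$ be an interval within a phase of scale $s$, and let $j$ be a contender throughout $I$. Then*

$$\sum_{t\in I}\big(\langle p_t,\ell_t\rangle-\ell_t(j)\big)\le E:=2\lambda s+1 .$$

*Proof.* Let $W=\{w:w(i)\ge1/N,\ \sum_iw(i)=2\}$ and

$$D(v\|w)=\sum_i\Big(v(i)\log\frac{v(i)}{w(i)}-v(i)+w(i)\Big).$$

Step 4 is the $D$-projection onto $W$ of the vector with entries $w_t(i)(1+\delta_t(i)/s)$. Take $v=e_j+\mathbf 1/N\in W$. The Pythagorean inequality for Bregman projections, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives

$$D(v\|w_{t+1})\le D(v\|w_t)-\frac1s\langle v-w_t,\delta_t\rangle+\frac1{s^2}\sum_iv(i)\delta_t(i)^2 .$$

Since $j\in S_t$, Steps 2 and 3 give $\langle v-w_t,\delta_t\rangle=\langle p_t,\ell_t\rangle-\ell_t(j)$. For every $w\in W$ we have $0\le D(v\|w)\le(1+1/N)\log(N+1)\le\lambda$. By Step 5, $Q(i)\le\lambda s^2/2+1$ throughout the phase. Summing over $I$ bounds the regret by

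$$\lambda s+\frac2s\Big(\frac{\lambda s^2}2+1\Big)\le E.\qquad∎$$

**Lemma 2.** *If $s_T$ is the scale used in round $T$, the learner's total loss is at most $\Lambda_T^*+5\lambda s_T$.*

*Proof.* Consider a phase $[a,e]$, cutting the last phase at $T$. If $U_t$ contains a leader at time $t$, that expert was a contender throughout $[a,t]$. Lemma 1 and (S1) then give

$$\text{loss on }[a,t]\ \le\ \Lambda_t^*-\Lambda_{a-1}^*+E.\tag{2}$$

By Step 5, this applies whenever $a\le t<e$. The inequality is trivial for $t=a-1$.

Call the phase an *upset* if $U_e$ contains no leader at time $e$. In that case take a leader $j$ at time $e$, and let $u$ be the last round of the phase with $j\notin S_u$. By (S2), $\Lambda_{u-1}(j)$ is finite. Since $j\notin S_u$, (S1) gives $\Lambda_u(j)>\Lambda_{u-1}^*+r$. Expert $j$ is a contender throughout the possibly empty interval $[u+1,e]$, so

$$\text{loss on }[u+1,e]\ \le\ \Lambda_e^*-\Lambda_u(j)+E\ \le\ \Lambda_e^*-\Lambda_{u-1}^*-r+E .$$

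Add (2) for $t=u-1$ and a loss of at most 1 in round $u$. The loss of the phase exceeds $\Lambda_e^*-\Lambda_{a-1}^*$ by at most

$$2E+1-r=3-\lambda s\le0 .$$

In a phase that is not an upset, (2) holds for $t=e$, so the excess is at most $E\le\frac52\lambda s$. Such a phase ends with a doubling or at $T$, so there is at most one for each scale. The scales used sum to at most $2s_T$, and the increments of $\Lambda^*$ telescope. ∎

**Lemma 3.** *Suppose a phase of scale $s$ ends with a doubling. Then there are a round $\tau$ of that phase and experts $i,j\in S_\tau$ such that*

$$\sum_{t<\tau:\ i,j\in S_t}(\ell_t(i)-\ell_t(j))^2>s^2/4 .$$

*Proof.* Take $j$ with $Q(j)>\lambda s^2/2$. All rounds in this proof belong to the phase. For each $i$ in its first set $U_t$, let $n_i$ be the size of the last set $U_t$ containing $i$.

These sets are nested, so at most $x$ experts have $n_i\le x$. Hence $\sum_i1/n_i\le\sum_{x=1}^N1/x\le\lambda$. By Jensen's inequality,

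$$Q(j)\le\sum_{t:\,j\in S_t}\frac1{|U_t|}\sum_{i\in U_t}(\ell_t(i)-\ell_t(j))^2\le\sum_i\frac1{n_i}\sum_{t:\ i,j\in S_t}(\ell_t(i)-\ell_t(j))^2 .$$

One of the inner sums on the right therefore exceeds $s^2/2$. Let $\tau$ be its last round. Removing that round leaves more than $s^2/2-1\ge s^2/4$. ∎

**Proof of Theorem 1.** If $s_T=2$, Lemma 2 gives $R_T\le\min\{10\lambda,T\}$, which implies both claims.

Otherwise the scale $s=s_T/2$ was doubled, and $R_T\le10\lambda s$. Doubling requires $\lambda s^2/2<T$, so $R_T\le15\sqrt{\lambda T}$.

By Lemma 3, at some time $t<T$ two experts with gaps at most $5\lambda s$ are more than $s/2$ apart. One of them, say $i$, has $d_t(i,i_t^*)>s/4$. Therefore

$$60\lambda\,d_t(i,i_t^*)-g_t(i)>15\lambda s-5\lambda s\ge R_T.\qquad∎$$

## B Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Let $X\sim P$, let $i^*$ minimize $\mathbb EX(i)$, and fix any expert $i$. Put $\Delta=\mathbb E[X(i)-X(i^*)]$ and $v=\mathbb E(X(i)-X(i^*))^2$.*

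*(a) For every $m\ge1$, $\sqrt{mv}\le4\,\mathrm{Opt}_m(P)+5m\Delta+2$.*

*(b) If $\mathrm{Opt}_{m'}(P)\le\beta-1$ for all $m'\le m$, then $v\le81\beta^2/m+162\beta\Delta$.*

*Proof.* Let $Z=\sum_{u\le m}(X_u(i^*)-X_u(i)+\Delta)$ and $\sigma^2=\mathbb EZ^2=m(v-\Delta^2)$. Comparing only experts $i$ and $i^*$,

$$\mathrm{Opt}_m(P)\ge\mathbb E(Z-m\Delta)_+\ge\tfrac12\mathbb E|Z|-m\Delta.\tag{3}$$

The summands of $Z$ are independent, centered and bounded by 2, so $\mathbb EZ^4\le3\sigma^4+4\sigma^2$. If $\sigma\ge2$, Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/\sqrt{\mathbb EZ^4}\ge\sigma/2$. In all cases, therefore, $\sigma\le4\,\mathrm{Opt}_m(P)+4m\Delta+2$. Since $\sqrt{mv}\le\sigma+m\Delta$, part (a) follows.

For (b), take $m'=\min\{m,\lfloor\beta/\Delta\rfloor\}$, with $m'=m$ if $\Delta=0$. As $\beta\ge1\ge\Delta$, we have $m'\ge1$ and $1/m'\le1/m+2\Delta/\beta$. Part (a) gives $\sqrt{m'v}\le9\beta$, which proves (b). ∎

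**Proof of Theorem 2.** Apply Lemma 4(a) to $P_t$ with $m=\lceil t/k\rceil$. Here $v=d_t(i,i_t^*)^2/t$ and $m\Delta\le g_t(i)/k+1$, so

$$\frac{d_t(i,i_t^*)}{\sqrt k}\le4\,\mathrm{Opt}_m(P_t)+\frac{5g_t(i)}k+7 .$$

Multiplying by $k/5$ yields $60\lambda\,d_t(i,i_t^*)-g_t(i)\le k(2+\mathrm{Opt}_m(P_t))$. Now apply Theorem 1. ∎

**Proof of Corollary 1.** Suppose a learner guarantees $R_T\le V$ on $\mathcal F$. Extend any $m$ losses from $\mathcal F$ to length $T$ by sampling from their empirical distribution. A leader at time $m$ has the smallest mean under this distribution, so $R_m\le\mathbb ER_T\le V$. Consequently

$$\mathrm{Opt}_m(P)\le V_T(\mathcal F)\quad\text{for all }m\le T\text{ and all }P\text{ supported on }\mathcal F.\tag{4}$$

Combine this with Theorem 2. ∎

## C Proof of Theorem 3

The sequence has $h$ stages, and initially all experts survive. Each stage splits the survivors into two equal halves and begins with a *duel* of $n$ rounds. In each duel round, a fair coin gives one half loss 0 and the other half loss 1.

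The half with the larger duel loss is then eliminated, with ties broken arbitrarily. The stage ends with $n$ rounds in which the survivors lose 0. Eliminated experts lose 1 forever.

In a duel, any learner has expected loss at least $n/2$. The winning half loses $n/2-|Z|/2$, where $Z$ is a sum of $n$ random signs and $\mathbb E|Z|\ge\sqrt n/2$. Some realization therefore has $R_T\ge h\sqrt n/4$.

Fix this realization and a time $t$, and choose a surviving leader $i^*$. The experts that differ from $i^*$ form at most $h$ groups of identical experts, one for each duel begun. For an expert $i$ in one group, the difference $\ell(i^*)-\ell(i)$ is:

- zero before that group's duel;
- $\pm1$ during the duel, with nonpositive sum;
- either $0$ or $-1$ afterwards.

Let $u$ count the rounds after the duel in which it is $-1$. Let $Y$ be the sum of this difference over $m$ draws from $P_t$, and put $\mu=-\mathbb EY$. Then $\mu\ge mu/t$ and $\mathrm{Var}\,Y\le m\min\{n+u,t\}/t$. Moreover, $\mathrm{Opt}_m(P_t)$ is at most the sum of $\mathbb EY_+$ over the groups.

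If $u\ge n$, the inequality $y_+\le(y+\mu)^2/(4\mu)$ gives $\mathbb EY_+\le1/2$. This covers every group when $t=T$, and every group but the latest at other times.

If $u<n$ and $m=\lceil t/k\rceil$, then $\mathbb EY_+\le\frac12\sqrt{\mathrm{Var}\,Y}\le\frac12\sqrt{2n/k+1}$. Summing over the groups proves the theorem. ∎

## D Proofs of Theorem 4 and Corollary 4

**Proof of Theorem 4.** Use $NT$ experts $(u,i)$. The pair $(u,i)$ suffers the losses of $i$ and represents a segment starting in round $u$. Set $\lambda=1+\log(NT)$, start at scale $s=30000\beta\lambda$, and let $r=5\lambda s$.

Call an interval *easy* if, on each of its prefixes, any two original experts with gaps at most $2r+1$ are at distance at most $s/2$. Single rounds are easy. The intervals in the theorem are also easy, because Lemma 4(b) and the triangle inequality bound the squared distance by

$$4\big(81\beta^2+162\beta(2r+1)\big)\le s^2/4 .$$

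Define the scores by $\Lambda_0(1,i)=0$, by $\Lambda_{u-1}(u,i)=\Lambda_{u-1}^*+r+1$ for $u\ge2$, and by

$$\Lambda_t(u,i)=\Lambda_{u-1}(u,i)+\sum_{\tau=u}^t\ell_\tau(i)\qquad\text{if }[u,t]\text{ is easy}.$$

All other scores are infinite. A newly created pair does not affect the minimum, so the definition is not circular. The minimum is finite because single rounds are easy. Conditions (S1) and (S2) hold as long as the scale is unchanged.

We claim that the scale never doubles. Suppose two pairs are contenders in round $\tau$. Let $\bar u$ be the later of their starting rounds, and let $J=[\bar u,\tau-1]$. All earlier rounds in which both were contenders lie in $J$, so we may assume $J$ is nonempty. It is easy, because the later pair has a finite score.

Let $j$ be a best expert on $J$, and write $L_J$ for loss on $J$. For either of the two pairs, say $(u,i)$,

$$\Lambda_{\tau-1}^*\le\Lambda_{\tau-1}(\bar u,j)\le\Lambda_{\bar u-1}(u,i)+r+1+L_J(j)=\Lambda_{\tau-1}(u,i)+r+1-\big(L_J(i)-L_J(j)\big).$$

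Since $(u,i)$ is a contender, the gap of $i$ on $J$ is at most $2r+1$. The two pairs are therefore within distance $s/2$ on $J$, and Lemma 3 rules out a first doubling.

Induction over the intervals gives $\Lambda_T^*\le\sum_j\min_iL_{I_j}(i)+(K-1)(r+1)$. By Lemma 2, the regret is at most $K(r+1)$. ∎

**Proof of Corollary 4.** Ben-David, Pál and Shalev-Shwartz [21] construct at most $(T+1)^d$ online experts with the following property: on every sequence of $T$ instances, each hypothesis in $\mathcal H$ agrees with some expert throughout.

Give an expert its cumulative loss as its score while its predictions so far agree with some hypothesis, and score $\infty$ afterwards. Conditions (S1) and (S2) hold, and $\Lambda_t^*$ is the loss of the best hypothesis. The two contenders supplied by Lemma 3 agree with hypotheses up to time $\tau-1$. The proofs of Theorems 1 and 2 therefore apply with gaps and distances taken in $\mathcal H$. ∎

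## E Proof of Theorem 5

We derive a Bernstein inequality from the minimax rate and turn it into a strategy by minimax duality. The latter step follows the connection between stochastic conditions and mixability developed in [22]. Set

$$\varepsilon=\beta/m\le2,\qquad\eta=\frac1{652\beta},\qquad\Phi(z)=\frac1\eta\log(1+\eta e^{\eta z}).$$

We claim that for all $a,b\in\Delta_N$ and $z\in\mathbb R$, some $p\in\Delta_N$ satisfies

$$\langle b-p,\ell\rangle\ge\Phi\big(z+\langle b-a,\ell\rangle-\varepsilon\big)-\Phi(z)\qquad\text{for all }\ell\in\mathcal F.\tag{5}$$

Let $X$ have any finitely supported distribution on $\mathcal F$, with best expert $i^*$. Let $\Delta_a$ and $\Delta_b$ be the excess mean losses of $a$ and $b$. By (4), Lemma 4(b) and Jensen's inequality,

$$\mathbb E\langle b-a,X\rangle^2\le324\beta(\Delta_a+\Delta_b+\varepsilon).$$

Hence $Y=\langle b-a,X\rangle-\varepsilon$ satisfies $\eta\,\mathbb EY^2\le\Delta_a+\Delta_b+\varepsilon$.

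Put $\pi=\Phi'(z)\in(0,1)$. Since $|\eta Y|\le1$, applying $e^x\le1+x+x^2$ to a centered Bernoulli variable gives

$$\Phi(z+Y)-\Phi(z)=\frac1\eta\log(1-\pi+\pi e^{\eta Y})\le\pi Y+\eta\pi(1-\pi)Y^2 .$$

Taking expectations,

$$\mathbb E\Phi(z+Y)-\Phi(z)\le\pi(\Delta_b-\Delta_a-\varepsilon)+\pi(1-\pi)(\Delta_a+\Delta_b+\varepsilon)\le\Delta_b .$$

So $p=e_{i^*}$ satisfies (5) in expectation. The minimax theorem gives (5) on every finite subset of $\mathcal F$, and compactness of $\Delta_N$ gives it on all of $\mathcal F$.

Let $z_t=\widehat L_t(\mathcal B)-\widehat L_t(\mathcal A)-\varepsilon t$. In round $t$, strategy $\mathcal C$ plays a solution of (5) for $z_{t-1}$ and the current decisions of $\mathcal A$ and $\mathcal B$. Telescoping gives

$$\widehat L_T(\mathcal B)-\widehat L_T(\mathcal C)\ge\Phi(z_T)-\Phi(0).$$

Both claims follow from $\Phi(0)\le1$ and $\Phi(z)\ge\max\{0,\ z-\eta^{-1}\log(1/\eta)\}$. ∎

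## F Proof of Proposition 1

A challenger $i$ that has suffered loss 1 exactly $u$ times has $d_t(i,0)^2\le9/4+u/4$ and $u\le2g_t(i)+1$. Thus $d_t(i,0)^2\le5/2+g_t(i)/2$ for every expert, and $d_t(i,i_t^*)^2\le10+g_t(i)$. Corollary 2 gives the upper bound.

The regret of HEDGE equals $\sum_t\gamma_t+M(\eta)$, where

$$\gamma_t=\frac1\eta\log\sum_ip_t(i)e^{\eta(\langle p_t,\ell_t\rangle-\ell_t(i))},\qquad M(\eta)=-\frac1\eta\log\Big(\frac1N\sum_ie^{-\eta g_T(i)}\Big).$$

All these terms are nonnegative. The function $M$ is nonincreasing, and $\gamma_t$ is nondecreasing in $\eta$ when $p_t$ is held fixed. Let $\eta_0=(\log N)/n$.

Suppose $\eta\le\eta_0$. Every challenger ends with gap at least $n$, so

$$M(\eta)\ge M(\eta_0)\ge\frac{n\log(N/2)}{\log N}\ge\frac n2 .$$

Suppose $\eta\ge\eta_0$. Just before challenger $i$ loses 0, it is tied with expert 0, and all other experts have gap at least $n$. Hence $p_t(i)\in[1/3,1/2]$ and $\langle p_t,\ell_t\rangle-\ell_t(i)\ge1/4$. Using $\eta\ge1/n$ and $e^x\ge1+x+x_+^2/2$,

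$$\gamma_t\ge n\log\Big(1+\frac1{96n^2}\Big)\ge\frac1{100n}.$$

There are $n^2$ such rounds, so the regret is at least $n/100$. The case $\eta=\infty$ follows by taking the limit. ∎
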